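\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\pI}{\mathsf{I}}
\newcommand{\pX}{\mathsf{X}}
\newcommand{\pY}{\mathsf{Y}}
\newcommand{\pZ}{\mathsf{Z}}
\DeclareMathOperator{\Tr}{Tr}

\title{A short self-contained proof of tolerant stabilizer testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tolerant stabilizer tester receives copies of an $n$-qubit state and must tell whether its stabilizer fidelity is at least $\varepsilon_1$ or at most $\varepsilon_2$. Arunachalam and Dutt proved that $\mathrm{poly}(1/\varepsilon_1)$ copies and $n\cdot\mathrm{poly}(1/\varepsilon_1)$ gates suffice when $\varepsilon_2\le\varepsilon_1^C$, for a universal constant $C$. We give a short proof, with $C=151$, that assumes only textbook facts about Pauli operators and Shannon entropy. It invokes neither the Balog--Szemer\'edi--Gowers theorem nor the polynomial Freiman--Ruzsa theorem, and it needs no random subsets or stabilizer coverings. Instead we apply a condensed form of the entropy argument of Gowers, Green, Manners and Tao directly to the Pauli spectrum of the state, and finish with one Cauchy--Schwarz inequality.
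\end{abstract}

\section{Introduction}

\paragraph{Testing stabilizer states.}
The stabilizer fidelity $\calF$ of an $n$-qubit state $\ket\psi$ is the maximum of $|\langle\phi|\psi\rangle|^2$ over stabilizer states $\ket\phi$. Gross, Nezami and Walter~\cite{GNW} found a measurement on six copies of $\ket\psi$ whose $\pm1$ outcome has mean
\[
\gamma=2^{-n}\sum_{x\in\FF_2^{2n}}\bra\psi W_x\ket\psi^6,
\]
where the $W_x$ are the Hermitian Pauli strings. Grewal, Iyer, Kretschmer and Liang~\cite{GIKL1,GIKL2} showed that $(4\gamma-1)/3\le\calF\le\gamma^{1/6}$. This gives a tester when the fidelity is a large constant. For small fidelities one needs an \emph{inverse theorem} of the form $\calF\ge\mathrm{poly}(\gamma)$.

\paragraph{Tolerant testing.}
Arunachalam and Dutt~\cite{AD} proved such a theorem, with the last step obtained jointly with Bravyi~\cite{ABD}. They sample a random set of Paulis with large expectation values and show that it is approximately closed under addition. The Balog--Szemer\'edi--Gowers (BSG) theorem gives a subset of small doubling, and the polynomial Freiman--Ruzsa (PFR) theorem~\cite{GGMT} gives a coset that meets this subset substantially. Fourier analysis moves the coset to the origin. Finally, the resulting subspace is put in Clifford normal form and covered by few stabilizer groups.

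Bao, van Dordrecht and Helsen~\cite{BDH} obtained the covering from the Lov\'asz theta function and improved the exponent. They identified the black-box use of additive combinatorics as the main obstacle to further improvement. Mehraban and Tahmasbi~\cite{MT} gave another proof, which also rests on PFR. The recent survey~\cite{BCDG} presents the route through BSG, PFR and coverings. This leads us to ask:
\begin{center}
\emph{Can the tester be analyzed from first principles in a few pages?}
\end{center}

\subsection{Main result}
We give such an analysis. It proves the main theorem of~\cite{AD} in the following explicit form.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon_1\le1$ and $0\le\varepsilon_2<1$ satisfy $\varepsilon_2\le\varepsilon_1^{151}$. There is an algorithm that distinguishes $\calF\ge\varepsilon_1$ from $\calF\le\varepsilon_2$ with probability at least $2/3$, using $N=O\big(\varepsilon_1^{-12}/(1-\varepsilon_2)\big)$ copies of $\ket\psi$ and $O(nN)$ gates.
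\end{theorem}

The factor $1/(1-\varepsilon_2)$ is below $2$ whenever $\varepsilon_1\le0.99$. It is suppressed in the statement of~\cite{AD}, but every tester needs it as $\varepsilon_2\to1$ (Remark~\ref{rem:endpoint}). Table~\ref{tab} compares the underlying inverse theorems.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|}
\hline
 & Lower bound on $\calF$ & Main results quoted in the proof\\ \hline
\cite{AD,ABD} & $\Omega(\gamma^{1089})$ & BSG, PFR, Clifford normal form\\ \hline
\cite{BDH} & $\Omega(\gamma^{112})$ & BSG, PFR, Clifford normal form, Lov\'asz theta bounds\\ \hline
Theorem~\ref{thm:inverse} & $\gamma^{25}$ & basic entropy inequalities\\ \hline
\end{tabular}
\caption{Inverse theorems for the six-copy test.}\label{tab}
\end{table}

\subsection{Entropy, inverse theorems and tolerant testing}
The proof works with distributions throughout and has three steps.

\paragraph{From the test to a distribution.}
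Let $f(x)=\bra\psi W_x\ket\psi^2$, and draw $(A,B)$ with probability proportional to $f(a)f(b)f(a+b)$. The normalizing constant is exactly $4^n\gamma$. The variables $A$, $B$ and $A+B$ have the same law, and a direct computation gives $I(A:B)\le\log(1/\gamma)$. As a warm up, take $\gamma=1$. Then $A$ and $B$ are independent, so their law equals its own convolution square and is uniform on a subspace. For general $\gamma$, this pair replaces the random set of~\cite{AD}.

\paragraph{From a distribution to a subspace.}
We minimize a cost with two terms: a distance $\Phi$ from $f$, and the growth of entropy under addition. Three linear inequalities show that near-minimizers have almost no growth, so in the limit we obtain a subspace. Some argument of PFR strength should be expected here, since the polynomial inverse theorem for the Gowers $U^3$ norm is equivalent to PFR~\cite{GT,Lov}. We give that argument in full.

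\paragraph{From a subspace to a stabilizer state.}
Squaring the operator $\Exp_{x\in t+V}W_x\otimes W_x$ cancels every Pauli that fails to commute with all of $V$. Cauchy--Schwarz therefore bounds the weight of any coset by the weight of a commuting subgroup. This replaces the removal of the shift, the normal form and the covering.

\subsection{Discussion and open questions}
\textbf{What is borrowed.} The test and the facts about it in Sections~\ref{sec:prelim} and~\ref{sec:moment} are from~\cite{GNW,GIKL1,GIKL2}. The strategy of the second step, with its sums, fibres, four-copy ``endgame'' and compactness argument, is due to Gowers, Green, Manners and Tao~\cite{GGMT}. The calculation in Lemma~\ref{lem:pair} is their entropic BSG lemma~\cite[Lemma~A.2]{GGMT}. That lemma and the description of pairs at Ruzsa distance zero go back to Tao~\cite{Tao}. The function $\Phi$ is Liao's potential~\cite{Liao}, with the characteristic distribution in place of the uniform distribution on a set, and Section~\ref{sec:item2} essentially reproves a case of his Lemma~7. The operations $\bX^\pm$ are those of Ar\i kan's source polarization~\cite{Ari}; their link to Ruzsa distance appears in~\cite{GV}.

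\textbf{What is new.} To our knowledge, the first and third steps have not been used for this problem before. In the second step we shorten the argument of~\cite{GGMT,Liao} by optimizing over one variable with side information, where they optimize over two variables. The four copies are then exchangeable. As a result one information identity suffices, and their five families of moves become three.

\textbf{Further questions.} We do not know the least $c$ for which $\calF\ge\gamma^c$ always holds. Our argument also does not address testing with a small additive gap $\varepsilon_1-\varepsilon_2$, a problem posed in~\cite{AD}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and entropy}
Let $G=\FF_2^{2n}$. Logarithms are in base $2$, and all random variables take finitely many values. We write $u_V$ for the uniform distribution on $V$, and $\mu*\nu$ for the law of the sum of independent samples from $\mu$ and $\nu$. If $\Theta$ is a function of distributions, $\Theta(X\mid R)$ denotes the average over $r\sim R$ of its value on the law of $X$ given $R=r$. By Jensen's inequality, further conditioning cannot increase this average if $\Theta$ is concave, and cannot decrease it if $\Theta$ is convex.

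We use the following standard facts~\cite[Chapter~2]{CT}. Entropy $H$ is continuous, strictly concave and subadditive, and obeys the chain rule. Relative entropy $D(\mu\|\nu)$ is nonnegative and jointly convex. Mutual information $I(A:B\mid T)=H(A\mid T)-H(A\mid B,T)$ is nonnegative. In particular, if $U$ is a function of $P$ and also a function of $Q$, then $I(P:Q\mid U,T)\ge0$ reads
\begin{equation}\label{eq:submod}
H(U\mid T)+H(P,Q\mid T)\le H(P\mid T)+H(Q\mid T).
\end{equation}

\subsection{Weyl operators and Lagrangian subspaces}
Let $\pI,\pX,\pY,\pZ$ be the one-qubit Pauli matrices. For $x=(a,b)\in G$ put $W_x=\bigotimes_{j=1}^n i^{a_jb_j}\pX^{a_j}\pZ^{b_j}$. These operators are Hermitian, square to the identity, and satisfy $\Tr(W_xW_y)=2^n\delta_{xy}$. With the symplectic form $[(a,b),(a',b')]=a\cdot b'+a'\cdot b$, we have $W_xW_y=(-1)^{[x,y]}W_yW_x$. Also $W_xW_y=\omega W_{x+y}$ for a scalar $\omega$, and squaring gives $\omega^2=(-1)^{[x,y]}$. Hence
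\begin{equation}\label{eq:product}
W_x^{\otimes2}\,W_y^{\otimes2}=(-1)^{[x,y]}\,W_{x+y}^{\otimes2}.
\end{equation}
A subspace is \emph{isotropic} if the form vanishes on it. Every isotropic subspace lies in one of size $2^n$, called a \emph{Lagrangian}. The stabilizer states are exactly the joint eigenvectors of the families $\{W_x:x\in L\}$ with $L$ Lagrangian.

\subsection{The characteristic distribution and stabilizer fidelity}
Fix $\ket\psi$ and write $\Psi=\ket\psi\bra\psi$. Let
\[
f(x)=\bra\psi W_x\ket\psi^2\in[0,1],\qquad p(x)=2^{-n}f(x).
\]
Substituting $\Psi=2^{-n}\sum_y\bra\psi W_y\ket\psi W_y$ into $f(x)=\Tr(\Psi W_x\Psi W_x)$ gives
\begin{equation}\label{eq:dual}
f(x)=\sum_{y\in G}p(y)(-1)^{[x,y]}.
\end{equation}
Taking $x=0$ shows that $p$ is a probability distribution, the \emph{characteristic distribution}.

\begin{fact}\label{fact:lag}
Every Lagrangian $L$ has $p(L)\le\calF$, and some Lagrangian has $p(L)\ge\calF^2$.
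\end{fact}
\begin{proof}
Let $\{\ket{\phi_s}\}$ be a joint orthonormal eigenbasis for $L$, and let $w_s=|\langle\phi_s|\psi\rangle|^2$. The $2^n$ operators $W_x$, $x\in L$, are an orthogonal basis of the matrices that are diagonal in $\{\ket{\phi_s}\}$. Computing the squared Hilbert--Schmidt norm of the diagonal part of $\Psi$ in two ways gives $p(L)=\sum_sw_s^2$. As $\sum_sw_s=1$, this lies between $\max_sw_s^2$ and $\max_sw_s$. Now maximize over $L$.
\end{proof}

\section{The sixth Pauli moment}\label{sec:moment}

\subsection{Properties of the moment}
Recall that $\gamma=2^{-n}\sum_xf(x)^3$. It is positive because $f(0)=1$.

\begin{lemma}\label{lem:moment}
We have $\sum_{a,b\in G}f(a)f(b)f(a+b)=4^n\gamma$ and $\gamma\ge\calF^6$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:dual},
\[
\Exp_{a,b\sim p}f(a+b)=\Exp_{a,b,y\sim p}(-1)^{[a,y]+[b,y]}=\Exp_{y\sim p}f(y)^2=\gamma,
\]
which is the identity. For a Lagrangian with $p(L)\ge\calF^2$, convexity gives $\gamma\ge\Exp_{x\in L}f(x)^3\ge p(L)^3\ge\calF^6$.
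\end{proof}

\subsection{Measuring the moment using copies}
\begin{lemma}\label{lem:measure}
Six copies of $\ket\psi$ and $O(n)$ gates suffice to produce a $\pm1$ random variable with mean $\gamma$.
\end{lemma}
\begin{proof}
Group the $j$th qubits of the six copies into a block, for each $j$. Then $2^{-n}\sum_xW_x^{\otimes6}=M^{\otimes n}$, where
\[
M=\tfrac12\big(\pI^{\otimes6}+\pX^{\otimes6}+\pY^{\otimes6}+\pZ^{\otimes6}\big).
\]
The operators $\pX^{\otimes6}$ and $\pZ^{\otimes6}$ commute, and their product is $-\pY^{\otimes6}$. Measure both on each block, using $O(1)$ gates per block. Outcomes $s,t\in\{\pm1\}$ correspond to the eigenvalue $(1+s+t-st)/2\in\{\pm1\}$ of $M$. Output the product of these $n$ eigenvalues.
\end{proof}

\section{An inverse theorem for the sixth Pauli moment}\label{sec:inverse}
This section proves the converse to the inequality in Lemma~\ref{lem:moment}.

\begin{theorem}\label{thm:inverse}
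Every pure state satisfies $\calF\ge\gamma^{25}$.
\end{theorem}

\paragraph{The potential.}
Let $\calK$ be the convex hull of the translates $f(\cdot+t)$, $t\in G$. Each $g\in\calK$ takes values in $[0,1]$, and $2^{-n}g$ is a probability distribution. For a distribution $\mu$ on $G$ define
\[
\rho(\mu)=\inf_{g\in\calK}\ \Exp_{x\sim\mu}\log\frac1{g(x)},
\qquad
\Phi(\mu)=n+2\rho(\mu)-H(\mu).
\]
Both are unchanged by translating $\mu$. We have $0\le\rho\le n$, since $\calK$ contains the constant $2^{-n}$.

\paragraph{Sources.}
A \emph{source} $\bX=(X\mid R)$ is a $G$-valued random variable $X$ together with a jointly distributed variable $R$, its side information. We write $H(\bX)=H(X\mid R)$ and $\Phi(\bX)=\Phi(X\mid R)$. Using independent copies $(X_i,R_i)$ of $(X,R)$, define the \emph{sum} and the \emph{fibre}
\[
\bX^+=(X_1+X_2\mid R_1,R_2),\qquad \bX^-=(X_1\mid X_1+X_2,R_1,R_2),
\]
and the \emph{growth} $d(\bX)=H(\bX^+)-H(\bX)$. The chain rule gives $H(\bX^+)+H(\bX^-)=2H(\bX)$, so
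\begin{equation}\label{eq:pm}
H(\bX^\pm)=H(\bX)\pm d(\bX).
\end{equation}
Since $H(\bX^-)\le H(\bX)$, the growth is nonnegative. Finally, define the \emph{cost} and its infimum over all sources:
\[
\tau(\bX)=\Phi(\bX)+8\,d(\bX),\qquad \tau_*=\inf_{\bX}\tau(\bX).
\]

The theorem follows from three statements, proved in turn below.
\begin{enumerate}[(1)]
\item $\tau_*\le25\log(1/\gamma)$.
\item Some subspace $V\subseteq G$ has $\Phi(u_V)\le\tau_*$.
\item Every subspace $V\subseteq G$ has $\Phi(u_V)\ge\log(1/\calF)$.
\end{enumerate}

\subsection{Proving item 1: A source of small cost}
The next lemma is used both here and in item 2.

\begin{lemma}\label{lem:pair}
Let $A,B,T$ be random variables, with $A,B$ in $G$, such that $H(A\mid T)=H(B\mid T)=H(A+B\mid T)$. Then
\[
\tau_*\le\Phi(A\mid B,T)+24\,I(A:B\mid T).
\]
\end{lemma}
\begin{proof}
Let $h$ be the common entropy and $I=I(A:B\mid T)$, so that $H(A\mid B,T)=h-I$. Let $A'$ be a conditionally independent copy of $A$ given $(B,T)$.

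Each of the pairs $(A,A')$ and $(A+B,A'+B)$ determines $A+A'$ and has entropy at most $2h$ given $T$. Together they carry the same information as $(A,A',B)$, whose entropy given $T$ is $h+2(h-I)$. By Eq.~\eqref{eq:submod},
\[
H(A+A'\mid B,T)\le H(A+A'\mid T)\le4h-(3h-2I)=h+2I.
\]
For each value of $(B,T)$, regard the conditional law of $A$ as a source with constant side information. The average growth of these sources is $H(A+A'\mid B,T)-H(A\mid B,T)\le3I$, and their average potential is $\Phi(A\mid B,T)$. Each has cost at least $\tau_*$, so averaging proves the lemma.
\end{proof}

\begin{proof}[Proof of item 1]
By Lemma~\ref{lem:moment},
\[
\Pr[A=a,B=b]=\frac{f(a)f(b)f(a+b)}{4^n\gamma}
\]
defines a probability distribution. By symmetry $A$, $B$ and $A+B$ have the same law. Put $\ell=\Exp\log(1/f(A))$, which is finite and nonnegative. The definition of entropy and the nonnegativity of relative entropy give, respectively,
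\[
H(A,B)=2n+3\ell-\log(1/\gamma),\qquad H(B)=H(A)\le\Exp\log\frac1{p(A)}=n+\ell.
\]
Subtracting, $H(A\mid B)\ge n+2\ell-\log(1/\gamma)$. The choice $g=f$ shows that $\rho(A\mid B)\le\ell$. Therefore
\[
\Phi(A\mid B)\le n+2\ell-H(A\mid B)\le\log(1/\gamma),
\qquad
I(A:B)\le n+\ell-H(A\mid B)\le\log(1/\gamma).
\]
Apply Lemma~\ref{lem:pair} with $T$ constant.
\end{proof}

\subsection{Proving item 2: Descending to a subspace}\label{sec:item2}

\begin{lemma}\label{lem:potential}
The function $\Phi$ is nonnegative and lower semicontinuous. Every source satisfies $\Phi(\bX^\pm)\le\Phi(\bX)+d(\bX)$.
\end{lemma}
\begin{proof}
The function $\rho$ is concave, being an infimum of linear functions. The function
\[
\kappa(\mu):=n+\rho(\mu)-H(\mu)=\inf_{g\in\calK}D(\mu\,\|\,2^{-n}g)
\]
is nonnegative, and it is convex because $D$ is jointly convex and $\calK$ is convex. Thus $\Phi=\rho+\kappa\ge0$.

The fibre is $(X_1\mid R_1)$ with further conditioning, so $\rho(\bX^-)\le\rho(\bX)$. Similarly, by convexity and translation invariance,
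\[
\kappa(\bX^+)\le\kappa(X_1+X_2\mid X_2,R_1,R_2)=\kappa(\bX).
\]
Since $\Phi=n+2\rho-H=2\kappa+H-n$, both bounds on $\Phi(\bX^\pm)$ now follow from Eq.~\eqref{eq:pm}.

Finally, suppose $\mu_k\to\mu$ and $0<c<1$. For large $k$ we have $\mu_k\ge c\mu$ pointwise, so $\rho(\mu_k)\ge c\rho(\mu)$ because $\log(1/g)\ge0$. Hence $\rho$ is lower semicontinuous, and so is $\Phi$.
\end{proof}

The main step compares the fibre of the sum with the sum of the fibre.

\begin{lemma}\label{lem:descent}
Every source satisfies $d(\bX)\le55\,(\tau(\bX)-\tau_*)$.
\end{lemma}
\begin{proof}
Write $\varphi=\Phi(\bX)$, $h=H(\bX)$, $d=d(\bX)$ and $d^\pm=d(\bX^\pm)$. The sources $\bX^\pm$ have cost at least $\tau_*$, so Lemma~\ref{lem:potential} gives
\begin{align}
\tau_*&\le\varphi+d+8d^+,\label{eq:one}\\
\tau_*&\le\varphi+d+8d^-.\label{eq:two}
\end{align}
Take four independent copies $(X_i,R_i)$ and set
\[
A=X_1+X_3,\qquad B=X_1+X_2,\qquad T=(X_1+X_2+X_3+X_4,\ R_1,R_2,R_3,R_4).
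\]
In characteristic two, $A+B=X_2+X_3$. Permuting the copies only relabels the values of $T$, so $H(A\mid T)=H(B\mid T)=H(A+B\mid T)$.

Pairing the copies as $(1,3),(2,4)$ shows that $(A\mid T)$ is the source $(\bX^+)^-$. Knowing $(B,T)$ is the same as knowing $X_1+X_2$, $X_3+X_4$ and all the $R_i$. So pairing the copies as $(1,2),(3,4)$ shows that $(A\mid B,T)$ is the source $(\bX^-)^+$. By Eq.~\eqref{eq:pm} and Lemma~\ref{lem:potential},
\begin{align*}
I(A:B\mid T)&=(h+d-d^+)-(h-d+d^-)=2d-d^+-d^-,\\
\Phi(A\mid B,T)&\le\varphi+d+d^-.
\end{align*}
Lemma~\ref{lem:pair} now yields
\begin{equation}\label{eq:three}
\tau_*\le\varphi+49d-24d^+-23d^-.
\end{equation}
Add Eqs.~\eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three} with weights $24$, $23$ and $8$. The terms $d^\pm$ cancel, leaving
\[
55\tau_*\le55\varphi+439d=55\tau(\bX)-d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of item 2]
Consider the Ruzsa distance $\Delta(\mu,\nu)=H(\mu*\nu)-\frac12H(\mu)-\frac12H(\nu)$. The distribution $\mu*\nu$ is an average of the translates $\mu(\cdot+y)$ over $y$ in the support of $\nu$. By strict concavity, $H(\mu*\nu)\ge H(\mu)$, with equality only if all these translates coincide. The same holds with $\mu$ and $\nu$ exchanged. In particular $\Delta\ge0$.

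For each integer $k\ge1$, choose a source $\bX=(X\mid R)$ with $\tau(\bX)\le\tau_*+k^{-2}$. Let $\lambda_r$ be the law of $X$ given $R=r$. By Lemma~\ref{lem:descent},
\[
\Exp\big[\Phi(\lambda_{R_1})+k\,\Delta(\lambda_{R_1},\lambda_{R_2})\big]=\Phi(\bX)+k\,d(\bX)\le\tau_*+56/k.
\]
So some distributions $\mu_k,\nu_k$ on $G$ satisfy $\Phi(\mu_k)+k\Delta(\mu_k,\nu_k)\le\tau_*+56/k$. As $G$ is finite, a subsequence converges to a pair $(\mu,\nu)$. Since $\Phi$ is nonnegative and lower semicontinuous, we get $\Delta(\mu,\nu)=0$ and $\Phi(\mu)\le\tau_*$.

Let $V$ be the subspace of translations that fix $\mu$. By the equality cases above, $\nu$ is supported on one coset of $V$, and $\mu*\nu$ is a translate of both $\mu$ and $\nu$. Hence $\mu$ is also supported on one coset of $V$. Being $V$-invariant, it is uniform on that coset. Thus $\Phi(u_V)=\Phi(\mu)\le\tau_*$.
\end{proof}

\subsection{Proving item 3: From a subspace to a stabilizer state}

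\begin{lemma}\label{lem:coset}
For every subspace $V\subseteq G$ and every $t\in G$,
\[
\Big(\Exp_{x\in t+V}f(x)\Big)^2\le\frac{2^n}{|V|}\,\calF.
\]
\end{lemma}
\begin{proof}
Consider the Hermitian operator $Q=\Exp_{x\in t+V}W_x^{\otimes2}$ and the isotropic subspace $V_0=\{z\in V:[v,z]=0\text{ for all }v\in V\}$. Using Eq.~\eqref{eq:product} with $y=x+z$, and then orthogonality of characters,
\[
Q^2=\Exp_{z\in V}\ \Exp_{x\in t+V}(-1)^{[x,z]}\,W_z^{\otimes2}=\frac1{|V|}\sum_{z\in V_0}(-1)^{[t,z]}\,W_z^{\otimes2}.
\]
Take expectation values in the state $\ket\psi^{\otimes2}$. By Cauchy--Schwarz,
\[
\Big(\Exp_{x\in t+V}f(x)\Big)^2=\langle Q\rangle^2\le\langle Q^2\rangle\le\frac1{|V|}\sum_{z\in V_0}f(z)=\frac{2^n}{|V|}\,p(V_0).
\]
Since $V_0$ lies in a Lagrangian, Fact~\ref{fact:lag} gives $p(V_0)\le\calF$.
\end{proof}

\begin{proof}[Proof of item 3]
By Lemma~\ref{lem:coset}, every translate of $f$ has mean at most $(2^n\calF/|V|)^{1/2}$ on $V$. The same then holds for every $g\in\calK$. Jensen's inequality gives $2\rho(u_V)\ge\log\big(|V|/(2^n\calF)\big)$. As $H(u_V)=\log|V|$, this says that $\Phi(u_V)\ge\log(1/\calF)$.
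\end{proof}

\subsection{Combining the three items}
\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
For the subspace $V$ of item 2,
\[
\log(1/\calF)\le\Phi(u_V)\le\tau_*\le25\log(1/\gamma).\qedhere
\]
\end{proof}

\begin{remark}
The eighth power of the Gowers-$3$ norm of $\ket\psi$, as defined in~\cite{AD}, equals $\eta=\Exp_{x\sim p}f(x)$. Since $\gamma=\Exp_{x\sim p}f(x)^2\ge\eta^2$, we also recover their inverse theorem for that norm, in the form $\calF\ge\eta^{50}$.
\end{remark}

\section{Tolerant testing algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\alpha=\varepsilon_1^6$ and $\beta=\varepsilon_2^{1/25}$. If $\calF\ge\varepsilon_1$, then $\gamma\ge\alpha$ by Lemma~\ref{lem:moment}. If $\calF\le\varepsilon_2$, then $\gamma\le\beta$ by Theorem~\ref{thm:inverse}. Let $c=\frac1{25}-\frac6{151}>0$. The hypothesis $\varepsilon_2\le\varepsilon_1^{151}$ gives $\beta\le\alpha\varepsilon_2^c$, so
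\[
\alpha-\beta\ge\alpha(1-\varepsilon_2^c)\ge c\,\alpha\,(1-\varepsilon_2).
\]
The algorithm repeats the measurement of Lemma~\ref{lem:measure} $m$ times and accepts if the average outcome is at least $(\alpha+\beta)/2$.

The acceptance probability is nondecreasing in the mean of the $\pm1$ outcomes. It therefore suffices to bound the error when that mean is $\alpha$ or $\beta$. In both cases each outcome has variance at most $1-\beta^2\le1-\varepsilon_2$. By Chebyshev's inequality, the error probability is at most
\[
\frac{4(1-\varepsilon_2)}{m(\alpha-\beta)^2}\le\frac{4}{m\,c^2\,\varepsilon_1^{12}\,(1-\varepsilon_2)}.
\]
This is at most $1/3$ for some $m=O\big(\varepsilon_1^{-12}/(1-\varepsilon_2)\big)$. The algorithm uses $6m$ copies and $O(nm)$ gates.
\end{proof}

\begin{remark}\label{rem:endpoint}
The factor $1/(1-\varepsilon_2)$ is necessary for any exponent $C$, even when $n=1$. For $\varepsilon_2\ge0.9$, the states $\ket0$ and $\sqrt{\varepsilon_2}\,\ket0+\sqrt{1-\varepsilon_2}\,\ket1$ have stabilizer fidelities $1$ and $\varepsilon_2$. Their $N$th tensor powers are at trace distance $(1-\varepsilon_2^N)^{1/2}\le(N(1-\varepsilon_2))^{1/2}$. A tester needs this distance to be at least $1/3$, which forces $N\ge1/(9(1-\varepsilon_2))$.
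\end{remark}

\end{document}
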